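\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{\bfseries Lévy Langevin Monte Carlo\\ for targets with a singular part}
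\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Lévy Langevin Monte Carlo samples a distribution $\pi$ by running the equation
$\diff X_t=\phi(X_t)\diff t+\diff L_t$ with a suitable drift $\phi$. Let $L$ be any compound
Poisson process in $\R^d$ whose jumps have a density. We show that for $d\geq2$ it samples every
distribution whose absolutely continuous part is almost everywhere positive: there is a Borel
drift for which the solution is pathwise unique from every starting point and converges to $\pi$
in total variation. No smoothness or tail condition is needed, and the singular part of $\pi$ is
arbitrary. The drift comes from an infinite construction and is not explicit. For $d=1$ the
statement is false, and we determine all distributions that such a noise samples.
\end{abstract}

\section{Introduction}

Many Monte Carlo methods approximate a target distribution $\pi$ on $\R^d$ by the law of a Markov
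process at a large time. Langevin Monte Carlo uses a diffusion whose drift is the logarithmic
gradient of the target density, so this density has to exist and be differentiable in some sense.
\emph{Lévy Langevin Monte Carlo} (\textsc{llmc}), introduced by Oechsler \cite{Oe}, uses instead the
stochastic differential equation (\textsc{sde})
\begin{equation}\label{eq_sde}
\diff X_t=\phi(X_t)\,\diff t+\diff L_t,
\end{equation}
where $L$ is a Lévy process. The basic question of \cite{Oe} can be put as follows.

\medskip\noindent
\textit{For which pairs $(\pi,L)$ is there a drift $\phi$ such that \eqref{eq_sde} determines a
process with limiting distribution $\pi$?}
\medskip

\noindent
The problem of designing a drift for a given Lévy noise goes back to \cite{EK} and, in sampling, to
\cite{Si}. It is solved in \cite{Oe} for compound Poisson noise with positive jumps and piecewise
regular densities on a half-line with an exponential tail. This is extended to heavy tails in
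\cite{BL}. In higher dimensions, \cite{HMW} treats isotropic stable noise and a class of radial
$C^1$ densities, and \cite{ZZ} uses multiplicative stable noise. The stationary equation itself is
studied in \cite{BO,KMS}. The sampling results in these works concern targets with a density.
Atoms, higher dimensions and general tails are among the problems raised in \cite[Sec.~5]{Oe}.
Targets with a singular part do occur in practice, for instance in Bayesian variable selection.
The sticky samplers of \cite{BGMS} handle them with a velocity variable and with additional random
clocks that release the process from the singular set.

We show that additive noise suffices. Let $L$ be a compound Poisson process whose jumps have a
density. If $d\geq2$, then $L$ samples \emph{every} distribution whose absolutely continuous part is
positive almost everywhere, through an \textsc{sde} that is pathwise unique from every starting
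point (Theorem~\ref{thm_main}). The target may have a dense set of atoms, and it may charge fractals
or a dense family of hypersurfaces. For $d=1$ we give a necessary and sufficient condition on an
arbitrary distribution $\pi$ (Theorem~\ref{thm_line}). It excludes singular continuous parts and
allows atoms only in special positions. Some assumption on the noise is needed, since the
higher-dimensional result fails for every Lévy process of unbounded variation and for every compound
Poisson process whose jump distribution has an atom (Proposition~\ref{prop_noise}).

The difficulty is uniqueness. In equilibrium the drift carries back the mass that the jumps
displace, and this creates a flux through the state space. At an atom of $\pi$ the drift has to
vanish. If the flux runs through that atom, a solution arriving there may either stop or go on, and
the equation does not determine the process. On the line there is no way around an atom. In higher
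dimensions a flux can go around a point, but not around a hyperplane. We lead it through such
obstacles on a set that their mass does not see, while keeping the time spent on the way absolutely
continuous.

Section~\ref{sec_prel} collects definitions. Section~\ref{sec_main} states the results, reduces the
case $d\geq2$ to a theorem on ordinary differential equations, settles the case $d=1$ and gives
examples. The theorem on differential equations is proved in Section~\ref{sec_proof}, and
Section~\ref{sec_out} lists what remains open.

The method draws on several known ideas. Decompositions of a flux into curves appear in
\cite{Sm,EG}, and transport by autonomous vector fields is studied in \cite{DF}. The relation
between drift and flux on a single curve is that of storage theory \cite{HR}. Our curves pass
singular sets in the manner of Katok's pathological foliation \cite{Mi}, and they end in trees like
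those of branched transport \cite{BCM}. Convergence to equilibrium follows from a weak Poincaré
inequality in the spirit of \cite{RW}, so no Lyapunov function is needed.

\section{Preliminaries}\label{sec_prel}

Lebesgue measure is denoted by $\Leb$ or $|\cdot|$. The words \emph{null}, \emph{a.e.},
\emph{singular} and \emph{absolutely continuous} refer to it unless another measure is named. We
write
\[
\pi=p\,\diff x+\pi_s
\]
for the Lebesgue decomposition of the target, and $F_\#m$ for the image of a measure $m$ under a map
$F$. A function is \emph{log-Lipschitz} if its modulus of continuity is bounded, for $0<r\leq1$, by
a multiple of $\omega(r):=r\log(\ee/r)$. Note that $\int_0^1\diff r/\omega(r)=\infty$.

\paragraph{Differential equations}
Let $\phi:\R^d\to\R^d$ be a Borel function. A \emph{solution} of
\begin{equation}\label{eq_ode}
x'=\phi(x)
\end{equation}
is a locally absolutely continuous curve that satisfies the equation at a.e.\ time. We call
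\eqref{eq_ode} \emph{well-posed} on a Borel set $E$ if from every $x\in E$ there is a solution
$(\Phi_t(x))_{t\geq0}$ with values in $E$, and every solution on an interval $[0,T]$ that starts at
$x$ agrees with it. The solution map then has a Borel graph and is therefore Borel. For a finite
measure $\alpha$ on $E$ we put
\[
R\alpha:=\int_0^\infty\ee^{-t}(\Phi_t)_\#\alpha\,\diff t .
\]
This is the law of the solution at an independent standard exponential time.

\begin{lemma}\label{lem_clock}
Let $-\infty\leq\sigma<\tau\leq\infty$. Let $A\geq0$ and $B>0$ be finite, integrable Borel functions
on $(\sigma,\tau)$, and assume that $j(t):=\int_\sigma^t(A-B)$ is positive on $(\sigma,\tau)$.
\begin{enumerate}
\item The solutions of $u'=j(u)/B(u)$ in $(\sigma,\tau)$ are exactly the functions with
$\int_{u(s)}^{u(t)}B/j=t-s$.
\item If solutions are stopped at $\tau$, then $R(A\,\diff t)=B\,\diff t+j(\tau-)\delta_\tau$. In
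particular, $\tau$ is reached in finite time if and only if $j(\tau-)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c$ be a primitive of $B/j$. It is locally absolutely continuous with $c'>0$ a.e. Hence its
inverse is locally absolutely continuous and solves the equation. Conversely, every solution is
strictly increasing, and substitution gives the identity in (i).

We have $(j\ee^c)'=A\ee^c$, and $j\ee^c$ tends to $0$ at $\sigma$. Thus
$j(t)=\int_\sigma^tA(s)\ee^{c(s)-c(t)}\diff s$. This is the mass that starts below $t$ and passes $t$
before the exponential time. The mass that ends in $(\sigma,t]$ is therefore
$\int_\sigma^tA-j(t)=\int_\sigma^tB$, which proves (ii).
\end{proof}

\paragraph{Compound Poisson noise and sampling}
Unless stated otherwise, $L$ is a compound Poisson process with jump measure $\mu\neq0$ on
$\R^d\setminus\{0\}$. By rescaling time we assume that $\mu$ is a probability measure. We call
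\eqref{eq_sde} \emph{well-posed} on $E$ if \eqref{eq_ode} is well-posed on $E$ and $\mu(E-x)=1$ for
all $x\in E$. Solving \eqref{eq_ode} between the jumps then gives a pathwise unique strong solution
from every $x\in E$. It is a strong Markov process, and we denote its transition kernels by $P_t$.

A distribution $\pi$ on $E$ is \emph{invariant} if $\pi P_t=\pi$ for all $t$. It is \emph{limiting}
if $\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\to0$ for all $x\in E$. A limiting distribution is invariant.
We say that $L$ \emph{samples} $\pi$ if there are a Borel drift and a Borel set $E$ with $\pi(E)=1$
such that \eqref{eq_sde} is well-posed on $E$ and $\pi$ is limiting.

\paragraph{Connectedness}
Call a compact set \emph{collapsible} if it deformation retracts onto a compact totally disconnected
set. We use the following fact.
\begin{quote}
If $d\geq2$, $\Omega\subset\R^d$ is open and connected, and $\Pi\subset\Omega$ is collapsible, then
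$\Omega\setminus\Pi$ is connected.
\end{quote}
Indeed, the \v{C}ech cohomology group $\check H^{d-1}(\Pi)$ vanishes, so $\R^d\setminus\Pi$ is
connected by Alexander duality \cite[Ch.~6]{Sp}. The claim then follows from the Mayer--Vietoris
sequence of the cover $\R^d=\Omega\cup(\R^d\setminus\Pi)$.

\section{Lévy Langevin Monte Carlo with singular parts}\label{sec_main}

For $d\geq2$ our assumptions are as follows.
\begin{enumerate}
\item[\textbf{(a1)}] The absolutely continuous part of $\mu$ is not zero, and $\mu*\pi$ is
absolutely continuous.
\item[\textbf{(a2)}] There is a connected open set $\Omega$ with null boundary such that
$\pi(\Omega)=1$ and $p>0$ a.e.\ on $\Omega$.
\end{enumerate}
If $\mu$ has a density, then \textbf{(a1)} holds for every $\pi$.

\begin{theorem}\label{thm_main}
Let $d\geq2$ and assume \textbf{\textup{(a1)}} and \textbf{\textup{(a2)}}. Then $L$ samples $\pi$ if
and only if
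\begin{equation}\label{eq_comp}
\overline\Omega+\supp\mu\subset\overline\Omega,
\end{equation}
and in this case one can take $E=\overline\Omega$.

In particular, if $\mu$ has a density and $p>0$ a.e.\ on $\R^d$, then there is a Borel drift such
that, from every $x\in\R^d$, equation \eqref{eq_sde} has a pathwise unique strong solution and
$\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\to0$.
\end{theorem}

\subsection{Invariant distributions}

The first step is a standard relation for piecewise deterministic processes, cf.\ \cite{Co}.

\begin{lemma}\label{lem_inv}
Let \eqref{eq_sde} be well-posed on $E$. A distribution $\pi$ on $E$ is invariant if and only if
$\pi=R(\mu*\pi)$.
\end{lemma}

\begin{proof}
Conditioning on the last jump shows that $\pi_t:=\pi P_t$ satisfies
\[
\pi_t=\ee^{-t}(\Phi_t)_\#\pi+\int_0^t\ee^{-r}(\Phi_r)_\#(\mu*\pi_{t-r})\,\diff r .
\]
If $\pi$ is invariant, let $t\to\infty$. If $\pi=R(\mu*\pi)$, then the constant family $\pi$
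satisfies the same equation, and Grönwall's inequality in total variation gives $\pi_t=\pi$.
\end{proof}

We thus need an autonomous equation that moves $\mu*\pi$ to $\pi$ in an exponential time. For
one-dimensional diffusions a problem of this kind is solved in \cite{CHO}. The following
deterministic result is the core of the article. It is proved in Section~\ref{sec_proof}.

\begin{theorem}\label{thm_ode}
Let $d\geq2$ and let $\Omega\subset\R^d$ be open and connected. Let $\alpha=a\,\diff x$ and $\pi$ be
distributions on $\Omega$, with $p>0$ a.e.\ on $\Omega$. Then there is a Borel function $\phi$,
vanishing off $\Omega$, such that \eqref{eq_ode} is well-posed on $\R^d$, solutions that start in
$\Omega$ stay there, and $R\alpha=\pi$.
\end{theorem}

\subsection{Limiting distributions}

The next lemma holds in every dimension and uses no regularity of the drift.

\begin{lemma}\label{lem_erg}
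Let $\Omega$ be open and connected with null boundary, and assume \eqref{eq_comp}. Let
\eqref{eq_sde} be well-posed on $E\subset\overline\Omega$, and let $\pi$ be invariant with $p>0$
a.e.\ on $\Omega$. If the absolutely continuous part $\mu_0$ of $\mu$ is not zero, then $\pi$ is
limiting.
\end{lemma}

\begin{proof}
Extend functions on $E$ by zero, and put
$\cE(u):=\iint(u(x+z)-u(x))^2\mu_0(\diff z)\pi(\diff x)$. We first show that
\begin{equation}\label{eq_wp}
|u_n|\leq1\ \text{ and }\ \cE(u_n)\to0\quad\Longrightarrow\quad\Var_\pi(u_n)\to0 .
\end{equation}
It suffices to prove this along a subsequence. The averages
$\bar u_n(x):=\mu_0(\R^d)^{-1}\int u_n(x+z)\mu_0(\diff z)$ are equicontinuous, so we may assume that
they converge locally uniformly to some $u$. By Jensen's inequality $u_n-\bar u_n\to0$ in $L^2(\pi)$.
Hence $u_n\to u$ in $L^2(\pi)$. Since $\mu_0*\pi\ll\pi$, the convergence also holds in
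$L^2(\mu_0*\pi)$, and so $\cE(u)=0$. By continuity, $u(x+z)=u(x)$ for all $x\in\Omega$ and
$z\in\supp\mu_0$. By Steinhaus' theorem, $\supp\mu_0-\supp\mu_0$ is a neighbourhood of $0$. Thus $u$
is locally constant on $\Omega$, hence constant on $\overline\Omega$. This proves \eqref{eq_wp}.

Now let $|u|\leq1$, $T>0$ and $X_0\sim\pi$. Conditioning on the first jump gives, for $t\leq T$,
\[
P_Tu(x)=\ee^{-t}P_{T-t}u(\Phi_t(x))+\int_0^t\ee^{-r}\!\int P_{T-r}u(\Phi_r(x)+z)\,\mu(\diff z)\,\diff r .
\]
So the martingale $P_{T-t}u(X_t)$ is continuous between the jumps of $L$, and its jumps are
$P_{T-t}u(X_t)-P_{T-t}u(X_{t-})$. The sum of their squares has mean at most $1$. The compensation
formula therefore yields $\int_0^T\cE(P_tu)\,\diff t\leq1$, and $\cE(P_tu)\leq1/T$ for some
$t\leq T$. As $\Var_\pi(P_tu)$ does not increase, \eqref{eq_wp} gives
$\sup_{|u|\leq1}\Var_\pi(P_Tu)\to0$.

Consequently $\beta P_T\to\pi$ in total variation for every distribution $\beta$ with bounded density
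with respect to $\pi$, and by approximation for every $\beta\ll\pi$. Finally, start from $x\in E$ and
condition on the time of the first jump drawn from $\mu_0$. The position after this jump has an
absolutely continuous law on $\overline\Omega$, which is dominated by $\pi$. Dominated convergence
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Suppose that $L$ samples $\pi$. Then $\pi=R(\mu*\pi)$. Since solutions are continuous,
$\supp(\mu*\pi)\subset\supp\pi=\overline\Omega$, which is \eqref{eq_comp}.

Conversely, assume \eqref{eq_comp}. Then $\alpha:=\mu*\pi$ is an absolutely continuous distribution
on $\Omega$. With the drift of Theorem~\ref{thm_ode}, equation \eqref{eq_sde} is well-posed on
$\overline\Omega$. By Lemmas~\ref{lem_inv} and~\ref{lem_erg}, $\pi$ is limiting.
\end{proof}

\subsection{The real line}

Let $d=1$ and define
\[
J(x):=(\mu*\pi-\pi)((-\infty,x]),\qquad \phi_0:=\mathbf 1_{\{p>0\}}\,J/p .
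\]
For the targets considered in \cite{Oe}, $\phi_0$ is the drift proposed there. Call $x$ a
\emph{trap} if
\[
\int_x^{x+r}\frac{\diff y}{\phi_0^+(y)}=\int_{x-r}^{x}\frac{\diff y}{\phi_0^-(y)}=\infty
\qquad\text{for all }r>0 .
\]
Conditions of this type are classical for scalar equations, cf.\ \cite{Bi}. Every point with
$J(x-)>0>J(x)$ is a trap.

\begin{theorem}\label{thm_line}
Let $d=1$ and let $\mu$ have a density. Then $L$ samples a distribution $\pi$ if and only if
\begin{enumerate}
\item $I:=\supp\pi$ is an interval, $I+\supp\mu\subset I$, and $p>0$ a.e.\ on $I$, and
\item $\pi_s$-almost every point is a trap.
\end{enumerate}
In this case the drift necessarily equals $\phi_0$ a.e.\ on $I$, the measure $\pi_s$ is purely
atomic, and $J(x-)\geq0\geq J(x)$ at every atom.
\end{theorem}

\begin{proof}
We use two facts. First, every solution of a scalar equation \eqref{eq_ode} is monotone. Otherwise
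it crosses an interval in both directions, and by the area formula $\phi$ is both positive and
negative a.e.\ there. Second, the atomless part of $\diff J=\mu*\pi-\pi$ vanishes on $\{J=0\}$, as
for every function of bounded variation \cite[Prop.~3.92]{AFP}.

\emph{Necessity.} By Lemma~\ref{lem_inv}, $\pi=R(\mu*\pi)$. Monotonicity of solutions then gives
$|\phi|\pi\leq\Leb$. Let $u$ be a primitive of a continuous function with compact support. The
fundamental theorem of calculus along solutions yields
\[
\int u'\phi\,\diff\pi=\int u\,\diff(\pi-\mu*\pi)=\int u'J\,\diff x .
\]
Hence $\phi p=J$ a.e., and $\phi=0$ holds $\pi_s$-a.e. In particular $J=0$ a.e.\ on $\{p=0\}$, and
the second fact gives $\mu*\pi\ll\pi$.

Suppose that $\mu$ charges both half-lines. The measures $\mu^{*2n}$ have lower semicontinuous
densities. The points where one of these is positive form an open semigroup with elements of both
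signs, which must be $\R$. As $\mu^{*2n}*\pi\ll\pi$, we get $p>0$ a.e. Suppose next that $\mu$ lives
on $(0,\infty)$, and let $b:=\sup\supp\mu$. Then
\begin{equation}\label{eq_Jneg}
J(y)=-\int_{(-\infty,y]}\mu((y-x,\infty))\,\pi(\diff x)
\end{equation}
is negative on $(x,x+b)$ for every $x\in\supp\pi$. So $p>0$ a.e.\ on these intervals, and by
iteration on $(\inf\supp\pi,\infty)$. Negative jumps are treated in the same way. This proves (i).

At $\pi_s$-almost every $x$ we have $x\in E$ and $\phi(x)=0$, so the constant is the only solution.
If $\int_x^{x+r}1/\phi_0^+$ were finite, the inverse of $y\mapsto\int_x^y1/\phi_0$ would be a second
one. The same argument applies on the left, and (ii) follows.

\emph{Sufficiency.} Choose $0<p<\infty$ on $I$, and note that $J=0$ off $I$. No point of
\[
G_+:=\{x:J(x)>0\}\qquad\text{or}\qquad G_-:=\{x:J(x-)<0\}
\]
is a trap. Hence $\pi_s$ vanishes on $G:=G_+\cup G_-$. So $J$ is continuous at the points of $G$, and
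the sets $G_\pm$ are open and disjoint. Put $\phi:=\mathbf 1_GJ/p$.

On a component $(\sigma,\tau)$ of $G_+$ we have $J(\sigma+)=0$. Lemma~\ref{lem_clock} applies with
$A\,\diff t=\mu*\pi$, $B=p$ and $j=J$. It shows that a solution leaves the component only if
$J(\tau-)>0$. In that case $\tau$ is an atom, and hence a trap. The components of $G_-$ are
symmetric. From a trap only the constant solution starts, because crossing $(x,x+r)$ upwards takes
at least the time $\int_x^{x+r}1/\phi_0^+$, and similarly downwards.

Let $N$ be the set of points outside $G$ that are not traps, and let $x\in N$. We may assume that
$\int_x^{x+r}1/\phi_0^+<\infty$. Then $G_+$ is dense in $(x,x+r)$. No component of $G_+$ has its right
end in $(x,x+r)$, for this end would be reached in finite time and would be a trap. So $x$ is the
left end of a component. Thus $N$ is countable, and it contains no atom. It follows that
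\eqref{eq_sde} is well-posed on $E:=I\setminus N$ and that $\pi(E)=1$.

By Lemma~\ref{lem_clock}, $R(\mu*\pi)$ equals $\pi$ on $G$, and it gives each atom $x$ the mass
$J(x-)-J(x)=\pi(\{x\})$. On the remaining set it equals $\mu*\pi$. There $J=0$, so $\mu*\pi=\pi$ on
that set by the second fact. Hence $\pi_s$ is purely atomic and $R(\mu*\pi)=\pi$.
Lemmas~\ref{lem_inv} and~\ref{lem_erg} complete the proof.
\end{proof}

\subsection{Other noises}

The last statement of Theorem~\ref{thm_main} does not hold for all Lévy processes.

\begin{proposition}\label{prop_noise}
Let $d\geq1$.
\begin{enumerate}
\item Let $L$ be a Lévy process of unbounded variation. Then, whatever the Borel drift, the marginal
law of a stationary solution of \eqref{eq_sde} has no atoms.
\item Let $L$ be a compound Poisson process such that $\mu$ charges a Borel set of one-dimensional
Hausdorff measure zero. Then there is a distribution with $p>0$ on $\R^d$ that $L$ does not sample.
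\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $x$, choose a coordinate $i$ in which $L$ has unbounded variation, and let $Y:=X^i-x_i$. Let
$T$ be the time in $[0,1]$ that the semimartingale $Y$ spends at $0$. If $L^i$ has a Gaussian part,
then $T=0$ by the occupation time formula. Otherwise the Lévy measure satisfies
$\int(1\wedge|z_i|)\mu(\diff z)=\infty$. The Meyer--Tanaka formula \cite[Sec.~IV.7]{Pr}, applied to
$Y$ and $-Y$, shows that $\sum_{t\leq1}\mathbf 1_{\{Y_{t-}=0\}}(1\wedge|\Delta Y_t|)$ is finite. So is
its compensator $T\int(1\wedge|z_i|)\mu(\diff z)$, and again $T=0$. By stationarity $x$ is not an
atom.

(ii) Let $N\not\ni0$ be such a set and $0<c<\mu(N)/2$. Put
$\pi:=\frac12\delta_0+c\,\mu(\,\cdot\mid N)+(\frac12-c)\mathcal N$, where $\mathcal N$ is the standard
Gaussian law, and suppose that $L$ samples $\pi$. An absolutely continuous curve has velocity zero at
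a.e.\ time that it spends in $N$. As $\pi=R(\mu*\pi)$, it follows that $\pi$-almost every point of
$N$, and hence $\mu$-almost every point of $N$, lies in $N_0:=N\cap E\cap\{\phi=0\}$. Solutions that
start in $N_0$ are constant. Thus $c=\pi(N_0)\geq\mu*\pi(N_0)\geq\mu(N)/2$, a contradiction.
\end{proof}

\subsection{Examples}

In the following examples $\mu$ has a density.

\begin{example}[spike and slab]
Let $\pi$ be the posterior for a positive, integrable likelihood and the prior
$(w\delta_0+(1-w)\mathcal N)^{\otimes d}$ with $0<w<1$. It charges every coordinate subspace. For
$d\geq2$, $L$ samples $\pi$ by Theorem~\ref{thm_main}.

On the line, consider $\pi=w\delta_x+(1-w)\mathcal N$. Choose $x$ such that the distribution
functions of $\mu*\mathcal N$ and $\mathcal N$ differ at $x$. For small $w$, the numbers $J(x-)$ and
$J(x)$ are non-zero and have the same sign. So $L$ does not sample $\pi$. In particular, setting the
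drift to zero at the atom, as considered in \cite[Sec.~5]{Oe}, does not in general give a well-posed
sampler.
\end{example}

\begin{example}[any distribution, up to a small error]
Let $d\geq2$ and let $\beta$ be an arbitrary distribution on $\R^d$. Then $L$ samples
$(1-w)\beta+w\mathcal N$ for every $0<w<1$. So the distributions that $L$ samples are dense in total
variation. On the line they are not, since none of them has a singular continuous part.
\end{example}

\begin{example}[positive jumps]
Let $d=1$ and let $\mu$ live on $(0,\infty)$, as in \cite{Oe,BL}. By \eqref{eq_Jneg}, under
condition (i) of Theorem~\ref{thm_line} the only possible trap in $I$ is its left end. Hence $L$
samples exactly the distributions that consist of an a.e.\ positive density on an interval
$(b,\infty)$, $b\geq-\infty$, and possibly an atom at $b$ if $b$ is finite. This atom is the empty
state of a storage process \cite{HR}.
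\end{example}

\section{Proof of Theorem \ref{thm_ode}}\label{sec_proof}

We exhaust the signed measure $\alpha-\pi$ by compact bundles of curves. Each curve collects mass
where $\alpha$ exceeds $\pi$ and delivers it to its end point, where the solution comes to rest.
Lemma~\ref{lem_pass} lets the curves avoid $\pi_s$ on the way, and Lemma~\ref{lem_tree} distributes
their end points. The bundles are built one after another in Lemma~\ref{lem_step}. Each bundle
restricts the directions of all later ones in its neighbourhood, and this will give uniqueness.

Fix $\delta_0>0$ and two open \emph{reference balls} in $\Omega$, of radius $\delta_0$ and at distance
more than $\delta_0$ from each other. A \emph{pipe} consists of a homeomorphism $\Gamma$ from a bounded
open set $U\subset\R\times\R^{d-1}$ onto a bounded open set $O\subset\Omega$, a compact set
$C\subset\R^{d-1}$ of \emph{labels}, and continuous functions $\sigma<\tau$ on $C$, with the following
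properties.
\begin{enumerate}
\item[\textbf{(p1)}] $\Gamma$ and $\Gamma^{-1}$ map null sets to null sets, and
$\partial_t\Gamma=W\circ\Gamma$ for a bounded, nowhere vanishing, locally log-Lipschitz vector field
$W$ on $O$.
\item[\textbf{(p2)}] The set $U_0:=\{(t,\eta):\eta\in C,\ \sigma(\eta)\leq t<\tau(\eta)\}$ lies in
$U$, and $\Gamma|_{U_0}$ extends continuously to $t=\tau(\eta)$. The \emph{end points}
$e(\eta):=\Gamma(\tau(\eta),\eta)$ form a totally disconnected subset of $\Omega\setminus O$. Every
\emph{leaf} $\Gamma([\sigma(\eta),\tau(\eta)]\times\{\eta\})$ has diameter at least $\delta_0$.
\item[\textbf{(p3)}] $\pi_s(\Gamma(U_0))=0$. The images of $a\,\diff x$ and $p\,\diff x$ under
$\Gamma^{-1}$ have finite Borel densities $A\geq0$ and $B>0$. For every $\eta\in C$ these are
integrable in $t$, and $j(t,\eta):=\int_{\sigma(\eta)}^t(A-B)(r,\eta)\,\diff r$ is positive on
$(\sigma(\eta),\tau(\eta)]$ and equals $1$ at $\tau(\eta)$.
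\end{enumerate}
We write $P$ for the compact union of the leaves and $P^\circ:=\Gamma(U_0)$. The measure
$e_\#(\Leb|_C)$ is the \emph{outflow} of the pipe. By \textbf{(p3)} its mass is
$(\alpha-\pi)(P^\circ)$.

\subsubsection*{Passing a singular measure}

\begin{lemma}\label{lem_pass}
Let $Y\subset\R\times\R^{d-1}$ be bounded and open, let $s$ be a finite singular measure on $Y$, and
let $\delta:Y\to(0,\infty)$ be continuous. There is a homeomorphism
$H(t,\eta)=(t,h(t,\eta),\eta_2,\dots,\eta_{d-1})$ of $\R^d$ such that
\begin{enumerate}
\item $H$ is the identity off $Y$, and $H$ and $H^{-1}$ map null sets to null sets,
\item $\partial_th=v\circ H$ for a log-Lipschitz function $v$ with $|v|\leq\delta$ on $Y$ and $v=0$
off $Y$,
\item $s$ is carried by $H(\R\times N)$ for a null set $N\subset\R^{d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $s(Y)=1$. Starting from $H_1=\mathrm{id}$, we construct smooth diffeomorphisms
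$H_n$ of the stated form, each equal to the identity off a compact subset of $Y$. Put
$v_n:=(\partial_th_n)\circ H_n^{-1}$.

Given $H_n$, choose a compact null set $K\subset Y$ with $s(H_n(K))>1-2^{-n}$. Choose
$\chi\in C_c^\infty(Y)$ with $0\leq\chi\leq1$ and $\chi=1$ near $K$, whose support $Y_n$ satisfies
$|Y_n|+|H_n(Y_n)|\leq2^{-n}$. Let $q$ be smooth and $1$-periodic, with $q'>-1$, such that
$u\mapsto u+q(u)$ maps $(0,2^{-n})$ onto $(0,1-2^{-n})$. For $0<\rho\leq1$ and $\theta\in\R$, let
$\Xi$ be the map that replaces the coordinate $\eta_1$ by
\[
\xi(t,\eta):=\eta_1+\rho\,\chi(t,\eta)\,q\big((\eta_1-\theta)/\rho\big).
\]
For small $\rho$ it is a diffeomorphism, and the derivatives of $\Xi$ and $\Xi^{-1}$ are bounded
uniformly in $\rho$ and $\theta$. Put $H_{n+1}:=H_n\circ\Xi$. Then
\[
v_{n+1}-v_n=\Big(\partial_{\eta_1}h_n\cdot(\partial_t\xi)\circ\Xi^{-1}\Big)\circ H_n^{-1}.
\]
This function is supported in $H_n(Y_n)$. As $\rho\to0$, its supremum is $O(\rho)$ and its Lipschitz
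constant is $O(1)$, so its log-Lipschitz constant tends to $0$. Fix $\rho$ so small that, for all
$\theta$, this constant is at most $2^{-n}$, that $|v_{n+1}-v_n|\leq2^{-n}(1\wedge\delta)$, and that
$H_{n+1}^{\pm1}$ is uniformly within $2^{-n}$ of $H_n^{\pm1}$.

Let $N_n:=\{\eta:(\eta_1-\theta)/\rho\in(0,2^{-n})+\Z\}$. For small $\rho$, every point of $K$ with
$(\eta_1-\theta)/\rho\in(0,1-2^{-n})+\Z$ lies in $\Xi(\R\times N_n)$. Averaging over $\theta$, we find
a value of $\theta$ and a compact set $K_n$ with
\[
s(K_n)>1-2^{1-n}\qquad\text{and}\qquad H_{n+1}^{-1}(K_n)\subset\R\times N_n .
\]
As $N_n$ is open, we can take all later values of $\rho$ so small that this inclusion persists in the
limit.

The maps $H_n$ and $H_n^{-1}$ converge uniformly to mutually inverse homeomorphisms $H$ and $H^{-1}$.
The $v_n$ converge uniformly to a function $v$, and (ii) holds. By the Borel--Cantelli lemma,
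$N:=\limsup N_n$ is null and (iii) holds. Off the null set $\limsup Y_n$, the sequence $H_n$ is
eventually constant at each point. Off the null set $\limsup H_n(Y_n)$, the same is true of
$H_n^{-1}$. Hence for a null set $N'$ we have
$H(N')\subset\limsup H_n(Y_n)\cup\bigcup_nH_n(N')$, which is null. The same argument applies to
$H^{-1}$.
\end{proof}

\subsubsection*{Distributing the end points}

Fix affine coordinates $(t,y)\in\R\times\R^{d-1}$. A \emph{cell} is a closed box
$S=[t_S,t_S']\times Q$ with $t_S'-t_S>2\diam Q$. Its \emph{head} is
\[
\hat S:=(t_S+2\diam Q,\,t_S')\times\inte Q .
\]
Given a finite measure on an open set, there are finitely many disjoint, arbitrarily small cells in
that set whose heads carry all but an arbitrarily small part of the mass. To see this, first choose
short disjoint closed time intervals whose interiors carry nearly all of the mass. Then, for each
interval, choose disjoint closed boxes $Q$ of much smaller diameter in the same way.

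\begin{lemma}\label{lem_tree}
Let $S=[t_S,t_S']\times Q$ be a cell, $m$ a finite atomless measure, $D\subset\R^{d-1}$ a closed cube
with $|D|=m(\hat S)>0$, and $\beta>0$. Let $Q'$ be a sufficiently small cube concentric with $Q$. Then
there are
\begin{itemize}
\item an open set $U$ with $(-\infty,t_S)\times\inte D\subset U\subset\R\times\inte D$,
\item a smooth embedding $\Psi:U\to\R^d$ that preserves $t$,
\item a compact set $C_0\subset D$ and a homeomorphism $e$ of $C_0$ onto a totally disconnected set
$K_0\subset S\setminus\Psi(U)$,
\end{itemize}
with the following properties, where $\tau(\eta)$ is the $t$-coordinate of $e(\eta)$.
\begin{enumerate}
\item For $t<t_S$, the map $\Psi(t,\cdot)$ is the homothety from $D$ onto $Q'$. The part of $U$ with
$t\geq t_S$ is mapped onto a subset of $S$ of volume less than $\beta$. Everywhere
$\partial_t\Psi=(1,v)$ with $|v|\leq1$.
\item $|C_0|\geq\frac9{10}|D|$ and $e_\#(\Leb|_{C_0})=m|_{K_0}$.
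\item For a.e.\ $\eta\in C_0$, the set $U$ contains $(-\infty,\tau(\eta))\times\{\eta\}$.
\item Let $(t_n,\eta_n)\in U$ with $\eta_n\in C_0$ tend to $(\tau(\eta),\eta)$. If $(t_n,\eta_n')$ lies
in the same component of $U\cap\{t=t_n\}$ as $(t_n,\eta_n)$, then $\Psi(t_n,\eta_n')\to e(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a tree of cells with root $S$. Each cell of the tree has a closed label box, whose volume is
the mass of its head, and a small entrance cube inside its cross-section. For the root these are $D$
and $Q'$. We describe the children of the root. All other cells are treated in the same way, with an
index $k$ that runs cyclically through $1,\dots,d-1$ from one generation to the next.

Choose short disjoint closed time intervals for $m|_{\hat S}$ as above, and go through them
\emph{from the last to the first}. For each interval choose disjoint cells
$S_i=[t_i,t_i']\times Q_i\subset\hat S$, and then points $y_i\in\inte Q_i$ with
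$m(\R\times\{y_i\})=0$. We require that the boxes $Q_i$ avoid the points chosen for later intervals,
which costs arbitrarily little mass. We also require that all $y_i$ have different $k$-th coordinates.
Let $Q_i'\subset Q_i$ be cubes centred at $y_i$. If they are small, their projections on the $k$-th
axis are disjoint, and $[t_S,t_i]\times Q_i'$ meets no $S_j$ with $j\neq i$.

Since $m$ is atomless, we can arrange that $\diam S_i\leq\frac12\diam S$, that
$0<m(\hat S_i)\leq\frac12m(\hat S)$, and that $\sum_im(\hat S_i)$ is smaller than $m(\hat S)$ but as
close to it as we wish. Cut from $D$ disjoint closed slabs $D_i$, perpendicular to the $k$-th axis,
with $|D_i|=m(\hat S_i)$. Place them in the order of the $k$-th coordinates of the $y_i$. Let
$\ell:D\to Q'$ and $\ell_i:D_i\to Q_i'$ be the affine bijections that act on each coordinate by an
increasing map. For $\eta\in\inte D_i$ and $t_S\leq t<t_i$ put
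\[
\Psi(t,\eta):=\big(t,\ (1-\chi(t))\ell(\eta)+\chi(t)\ell_i(\eta)\big).
\]
Here $\chi$ is smooth, vanishes near $t_S$, equals $1$ from $t_S+2\diam Q$ on, and satisfies
$0\leq\chi'\leq1/\diam Q$. The images for different $i$ are separated in the $k$-th coordinate, and
none of them meets a cell $S_j$.

Iterate this construction. Let $U$ be the union of the sets $(-\infty,t_T)\times\inte D_T$, where $T$
runs through the cells of the tree and $D_T$ is the label box of $T$. The map $\Psi$ is smooth and
injective on $U$, and its derivative is invertible. The part of the image added in one generation
lies near finitely many curves, within the diameter of the entrance cubes involved. Taking these cubes
small gives (i).

Let $C_0$ be the set of points that lie in a label box of every generation. Let $K_0$ be the set of
points that lie in a cell, or equivalently in a head, of every generation. Along each branch both the
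label boxes and the cells shrink to a point. This defines the homeomorphism $e$. For every cell $T$,
both $|C_0\cap D_T|$ and $m(K_0\cap T)$ equal the limit of the total head mass of the $n$-th generation
descendants of $T$. This gives (ii), if the losses of mass add up to at most $|D|/10$. Property (iii)
holds for all $\eta\in C_0$ that lie on the boundary of no label box.

A point $\Psi(t,\eta)$ lies in a cell $T$ if and only if $\eta\in D_T$ and $t\geq t_T$. For
$(t,\eta)\in U$ this cannot hold along a whole branch, so $K_0\cap\Psi(U)=\emptyset$. Finally, for
$t\geq t_T$, a component of the slice of $U$ at time $t$ that meets $D_T$ is contained in $D_T$. It is
therefore mapped into $T$, which proves (iv).
\end{proof}

\subsubsection*{Construction of the pipes}

A \emph{cone field} on an open set $G$ is an open set $\cA\subset G\times(\R^d\setminus\{0\})$ whose
fibres $\cA(x)$, $x\in G$, are non-empty and invariant under multiplication by non-zero reals. Their
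elements are called \emph{admissible}. Affine coordinates $(t,y)$ are \emph{adapted} to a set if all
vectors $(1,v)$ with $|v|\leq1$ are admissible at all its points. Every point of $G$ has a
neighbourhood with adapted coordinates: take an admissible $t$-axis and short basis vectors for $y$.

If $G$ is connected, any two of its points are joined by a polygon in $G$ whose edges are admissible
at all their points. Indeed, near each point one may move forwards and backwards along the vectors of
a basis, so the classes of mutually accessible points are open.

Suppose that pipes $P_1,\dots,P_n$ with outflows $m_1,\dots,m_n$ have been constructed. Put
\[
\Pi_n:=\bigcup_{k\leq n}P_k,\qquad \Omega_n:=\Omega\setminus\Pi_n,\qquad
f_n:=\alpha-\pi-\sum_{k\leq n}\big((\alpha-\pi)|_{P_k^\circ}-m_k\big).
\]
We also keep a cone field $\cA_n$ on $\Omega_n$, and we maintain the following properties.
\begin{enumerate}
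\item[\textbf{(i1)}] $\Pi_n$ is nowhere dense. The sets $P_k^\circ$ are disjoint, and they contain no
end point of any pipe.
\item[\textbf{(i2)}] $f_n$ has total mass $0$ and equals $\alpha-\pi$ on $\Omega_n$. On $\Pi_n$ it is
a finite sum of negative atoms, located at end points that are atoms of $\pi$.
\item[\textbf{(i3)}] For every atom $x$ of $f_n$ there are $r>0$ and a non-empty open set $\Theta$ of
unit vectors such that $(x+u\theta,\theta)\in\cA_n$ for all $\theta\in\Theta$ and $0<u<r$.
\end{enumerate}
For atoms in $\Omega_n$, property \textbf{(i3)} is automatic. All three properties hold for $n=0$ if
every direction is admissible. Sliding along the leaves retracts $\Pi_n$ onto the set of end points,
so $\Pi_n$ is collapsible.

\begin{lemma}\label{lem_step}
Assume \textbf{\textup{(i1)}}--\textbf{\textup{(i3)}}. Let $m$ be either the atomless part of $f_n^-$
or one of its atoms, and assume that $m$ has mass $M>0$. Then there are a pipe $P=P_{n+1}$ with
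$O\subset\Omega_n$ and finitely many open balls in $\Omega_n$, with union $Z=Z_{n+1}$, such that
\begin{enumerate}
\item $m_{n+1}\leq m$, the mass of $m_{n+1}$ is at least $M/50$, and $f_{n+1}^-\leq f_n^--m_{n+1}$,
\item the ratios $\diam(\cdot)/\dist(\cdot,\Pi_n)$ of the balls add up to at most $2^{-n}$,
\item $W(x)\in\cA_n(x)$ for all $x\in O\setminus Z$.
\end{enumerate}
Moreover, let $\cA_{n+1}$ consist of the pairs $(x,v)$ with $x\in\Omega_{n+1}$ and $v\neq0$ such that
\begin{equation}\label{eq_cone}
\big(x\in Z\ \text{ or }\ v\in\cA_n(x)\big)\qquad\text{and}\qquad
\dist(x,O^c)\,\sin\angle(v,W(x))<\dist(x,P),
\end{equation}
where the product is read as $0$ off $O$. Then $\cA_{n+1}$ is a cone field, and
\textbf{\textup{(i1)}}--\textbf{\textup{(i3)}} hold for $n+1$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=10^{-4}$ and $g:=a-p$. By \textbf{(i2)}, $f_n^+=g^+\diff x|_{\Omega_n}$ has mass at
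least $M$. All boxes and cells below have diameter less than $\delta_0$ and are taken in adapted
coordinates, which may differ from one box to another.

\emph{Step 1: sources.} By Lebesgue's differentiation theorem and Vitali's covering theorem, there are
finitely many disjoint closed boxes $V_l=I_l\times Q_l\subset\Omega_n$ and constants $g_l>0$ with
\begin{equation}\label{eq_source}
\sum_lg_l|V_l|\geq\frac M2,\qquad \sum_l|f_n-g_l\,\diff x|(V_l)\leq\varepsilon M .
\end{equation}
In particular $m(\bigcup V_l)\leq\varepsilon M$. A \emph{strand} is a closed box
$I_l\times Q\subset V_l$ with $\diam Q\leq\varepsilon|I_l|/2$, and its \emph{capacity} is $g_l/4$
times its volume. Tile the $V_l$ by finitely many strands, and let $\kappa$ be their least capacity.
Their total capacity is at least $M/8$.

Given finitely many positive numbers $M_i\leq\kappa/2$ with $\sum M_i\leq M/20$, there are disjoint
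strands with capacities $M_i$. They are obtained by cutting slabs from one tile until at least half of
it is used, and then passing to the next tile.

\emph{Step 2: outlets.} If $m$ is atomless, choose disjoint cells
$S_i\subset\Omega_n\setminus\bigcup V_l$ such that the numbers $M_i:=m(\hat S_i)$ satisfy
\begin{equation}\label{eq_Mi}
0<M_i\leq\kappa/2,\qquad M/40\leq\sum_iM_i\leq M/20 .
\end{equation}
This is possible because finitely many disjoint balls with adapted coordinates carry most of $m$, by
Besicovitch's theorem, and because small cells have small mass.

If $m=M\delta_x$, then $x\notin\bigcup V_l$. In this case choose any numbers satisfying \eqref{eq_Mi},
and distinct directions $\theta_i\in\Theta$ from \textbf{(i3)}. In both cases take disjoint strands
with capacities $M_i$.

\emph{Step 3: connecting arcs.} For $i=1,2,\dots$ in turn, we join the $i$-th strand to its outlet by a
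simple admissible polygon. It leaves the centre of the face of the strand where $t$ is largest, along
the $t$-axis. It visits both reference balls. It arrives along the $t$-axis at the centre of the face
$t=t_{S_i}$ of $S_i$, or at $x$ along the ray $x+\R_+\theta_i$. Except at its two ends, it avoids
$\Pi_n$, the strands, the outlets and the earlier polygons.

Such a polygon can be built in three pieces, leading to the first ball, to the second ball and to the
outlet. At each moment the set to be avoided, including the pieces already built, is collapsible. Its
complement in $\Omega$ is therefore connected. This complement meets both reference balls, because
$\Pi_n$ and the polygons are nowhere dense and finitely many disjoint small closed boxes cannot cover
such a ball. We prescribe short initial and final segments, join them by an admissible polygon in the
complement, and erase loops.

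Now round off the corners inside small balls, whose union is $Z$, so that (ii) holds. This gives smooth
embedded arcs that are tangent to the cone field
$\cA':=\cA_n\cup(Z\times(\R^d\setminus\{0\}))$.

\emph{Step 4: a smooth chart.} Let $D_i\subset\R^{d-1}$ be disjoint closed cubes with volumes $M_i$ and
centres $\eta^i$. Let $\gamma_i$ run affinely through the axis of the strand for $t\in[0,1]$ and
continue smoothly along the arc for $t\in[1,2]$. Near $t=2$ let it be affine as well. In the atomless
case we let its parameter agree there with the time coordinate of $S_i$, shifted so that $t_{S_i}=2$.

Choose a smooth family of linear maps $F_i(t):\R^{d-1}\to\R^d$ with $\det(\gamma_i',F_i)\neq0$. On
$[0,1]$ it is constant and maps $D_i-\eta^i$ onto the centred cross-section of the strand. Near $t=2$
it is constant, and in the atomless case it is the frame of the $y$-coordinates of $S_i$. The
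orientations at the two ends can be matched by reflecting the strand. For $0<t<2$ and
$\eta\in\inte D_i$ put
\[
\Psi(t,\eta):=\gamma_i(t)+w(t)F_i(t)(\eta-\eta^i).
\]
The smooth function $w$ equals $1$ up to time $1-\varepsilon$. It then decreases, with
$|w'|\leq2/\varepsilon$, to a small constant $w_0>0$ at time $1$. On $[1,2)$ it equals $w_0$ in the
atomless case. In the atomic case it equals $w_0$ times a fixed positive function that is $1$ near
$t=1$ and $2-t$ near $t=2$, so that the curves end as rays into $x$.

In the atomless case, continue $\Psi$ into each $S_i$ by Lemma~\ref{lem_tree}, and let $C_0$ be the
union of the resulting label sets. In the atomic case put $C_0:=\bigcup D_i$, $\tau:=2$ and $e:=x$.

Take $w_0$ and the volumes $\beta$ in Lemma~\ref{lem_tree} small. Then $\Psi$ is a smooth embedding of
a bounded open set $U\subset\{t>0\}$ onto an open set $O\subset\Omega_n$. The vector $\partial_t\Psi$
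is bounded and belongs to $\cA'$. For $t\leq1$ this follows from the bound on $\diam Q$ in Step~1. The
closure of $O$ meets $\Pi_n$ at most in $x$. Finally, $|g|$ has integral at most $\varepsilon M$ over
$\Psi(U\cap\{t>1\})$.

Let $G_0:=(g\circ\Psi)|\det D\Psi|$. For $t<1-\varepsilon$, the Jacobian on a strand in $V_l$ is
$4/g_l$. The part of the strands with $t\in[1-\varepsilon,1]$ has $g_l\,\diff x$-mass
$4\varepsilon\sum M_i$. Hence \eqref{eq_source} gives
\[
\int_U\big|G_0-4\cdot\mathbf 1_{\{t<1-\varepsilon\}}\big|\leq4\varepsilon M .
\]

\emph{Step 5: avoiding $\pi_s$.} The measure $s:=(\Psi^{-1})_\#(\pi_s|_O)$ is singular. So it is
carried by an open set $Y\subset U$ with $\int_Y(|G_0|+4)\leq\varepsilon M$. As $\cA'$ is open, there
is a continuous $\delta>0$ on $Y$ such that $\partial_t\Psi+v\,\partial_{\eta_1}\Psi$ belongs to $\cA'$
and $|v\,\partial_{\eta_1}\Psi|\leq1$ whenever $|v|\leq\delta$. Apply Lemma~\ref{lem_pass} and put
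\[
\Gamma:=\Psi\circ H,\qquad W:=(\partial_t\Psi+v\,\partial_{\eta_1}\Psi)\circ\Psi^{-1}.
\]
Then \textbf{(p1)} and (iii) hold.

The map $H$ preserves each line parallel to the $\eta_1$-axis and fixes all points outside $U$. It
therefore preserves each component of each time slice of $U$. Hence $\Gamma$ still has the limit
$e(\eta)$ at $(\tau(\eta),\eta)$ along labels in $C_0$. In the atomless case this is
Lemma~\ref{lem_tree}~(iv), and in the atomic case it is obvious. For the same reason, if $w_0$ is
small, every curve $\Gamma(\cdot,\eta)$ visits both reference balls during $[1,2]$.

Choose densities $A$ and $B$ as in \textbf{(p3)}, which is possible by \textbf{(p1)} and since $p>0$
a.e. Then $G:=A-B$ equals $G_0$ a.e.\ off $Y$, and $\int_Y|G|=\int_Y|G_0|$. Therefore
\begin{equation}\label{eq_err}
\int_U\big|G-4\cdot\mathbf 1_{\{t<1-\varepsilon\}}\big|\leq5\varepsilon M .
\end{equation}

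\emph{Step 6: starting points.} By \eqref{eq_err}, all $\eta\in C_0$ outside a set of measure
$10\varepsilon M$ satisfy
\[
\int_0^{\tau(\eta)}\big|G(t,\eta)-4\cdot\mathbf 1_{\{t<1-\varepsilon\}}\big|\,\diff t<\tfrac12 .
\]
For such $\eta$, the integral $\int_t^{\tau(\eta)}G(r,\eta)\,\diff r$ exceeds $1$ at $t=0$ and is less
than $\frac12$ for $t\geq1-\varepsilon$. Let $\sigma(\eta)\in(0,1-\varepsilon)$ be the last time at
which it equals $1$. Then $j(t,\eta)=1-\int_t^{\tau(\eta)}G$ has the properties required in
\textbf{(p3)}.

We discard the following null sets of labels:
\begin{itemize}
\item the set $N$ of Lemma~\ref{lem_pass}, the exceptional set in Lemma~\ref{lem_tree}~(iii), and the
boundaries of the $D_i$;
\item the labels for which $A$ or $B$ is not integrable in $t$;
\item the countably many labels whose curve meets $\mathbb Q^d$ before time $\tau$;
\item in the atomless case, the labels whose end point lies in a fixed $m$-null set that carries
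$f_n^+$ and contains all atoms of $\pi$.
\end{itemize}
The remaining labels have measure at least $\frac9{10}\cdot\frac M{40}-10\varepsilon M>\frac M{50}$. By
Lusin's theorem they contain a compact set $C$ with $|C|\geq M/50$ on which $\sigma$ is continuous.
This defines a pipe.

Its outflow is $m|_{e(C)}$ in the atomless case and $|C|\delta_x$ in the atomic case. In the first case
$f_n=-m$ on $e(C)$, so $f_{n+1}$ is $f_n$ with its restriction to $P$ removed. In the second case its
restriction to $P^\circ$ is removed and the atom at $x$ is reduced. This proves (i) and \textbf{(i2)}.

The set $P$ is nowhere dense, because $e(C)$ is nowhere dense and $P^\circ$ avoids $\mathbb Q^d$. We
have $P^\circ\subset\Omega_n$. The new end points lie in $\Omega_n\setminus O$ or at an atom of $\pi$,
and no $P_k^\circ$ contains such an atom. Hence \textbf{(i1)} holds.

Both sides of the inequality in \eqref{eq_cone} are continuous, so $\cA_{n+1}$ is open. Its fibre at a
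point of $O\setminus P$ contains $W$, and off $O$ the inequality imposes no condition. So $\cA_{n+1}$
is a cone field. An atom of $f_{n+1}$ in $\Pi_{n+1}$ other than $x$ has a neighbourhood disjoint from
$O$, so it keeps property \textbf{(i3)}. For $x$ itself, replace $\Theta$ by an open subset that avoids
the thin cones around the $\theta_i$, and decrease $r$.
\end{proof}

We now apply Lemma~\ref{lem_step} repeatedly. We treat the atomless part and each of the countably many
atoms infinitely often, and skip a turn when the part in question is zero. Each treatment removes at
least one fiftieth of that part, and no part ever grows. So the mass of $f_n^-$ tends to $0$. Since
$f_n$ has total mass $0$, we get $\|f_n\|_{\mathrm{TV}}\to0$, that is,
\begin{equation}\label{eq_exhaust}
\alpha-\pi=\sum_k\big((\alpha-\pi)|_{P_k^\circ}-m_k\big).
\end{equation}

\subsubsection*{The drift and uniqueness of solutions}

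An \emph{open leaf} is a leaf without its starting point and its end point. On the open leaves of each
pipe we define
\[
\phi(\Gamma(t,\eta)):=\frac{j(t,\eta)}{B(t,\eta)}\,W(\Gamma(t,\eta)).
\]
At the starting point of a leaf we put $\phi:=W$ if $B/j$ is integrable near $\sigma(\eta)$. At all
other points, including all end points, we put $\phi:=0$. By \textbf{(i1)} this defines a Borel
function.

Lemma~\ref{lem_clock} provides a global solution from every point. It is constant if $\phi$ vanishes
at that point. Otherwise it follows the leaf through the point and rests at its end. It is absolutely
continuous because $W$ is bounded. We show that there are no other solutions.

\begin{lemma}\label{lem_side}
Let $x(\cdot)$ be a solution of \eqref{eq_ode} and let $\Lambda$ be a leaf of $P_k$.
\begin{enumerate}
\item If $x(t_0)$ lies in the open leaf, then so does $x(t)$ for all $t$ near $t_0$.
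\item If $x(t_0)$ is the starting point of $\Lambda$ and $x'(t_0)=W_k(x(t_0))$, then $x(t)$ lies in the
open leaf for all $t>t_0$ near $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z^*:=\bigcup_{l>k}Z_l$. Earlier pipes do not meet $O_k$, and later pipes obey \eqref{eq_cone}
outside $Z^*$. Hence, for $z\in O_k\setminus Z^*$ with $\phi(z)\neq0$,
\begin{equation}\label{eq_angle}
\dist(z,O_k^c)\,\sin\angle(\phi(z),W_k(z))\leq\dist(z,P_k)\leq\dist(z,\Lambda).
\end{equation}
Let $r(t):=\dist(x(t),\Lambda)$, and let $y(t)\in\Lambda$ be a nearest point. Let $I$ be a short open
time interval around $t_0$ in case (i), and to the right of $t_0$ in case (ii). For $t\in I$, the point
$y(t)$ lies in the open leaf and close to $x(t_0)$. In case (ii) this holds because $r(t)=o(t-t_0)$. So
$x(t)-y(t)$ is orthogonal to $W_k(y(t))$.

At a.e.\ $t\in I$ with $r(t)>0$ we have $r'=\langle x',x-y\rangle/r$. If also $x(t)\notin Z^*$, then
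\eqref{eq_angle} and the log-Lipschitz property of $W_k$ give
\[
|r'(t)|\leq|x'(t)|\sin\angle\big(x'(t),W_k(y(t))\big)\leq c\,|x'(t)|\,\omega(r(t))
\]
with a constant $c$. Let $V$ be the set of values of $\dist(\cdot,\Lambda)$ on $Z^*$. A ball of diameter
$b$ at distance $b'$ from $\Lambda$ contributes a subset of $[b',b'+b]$ to $V$. So
Lemma~\ref{lem_step}~(ii) yields $\int_{V\cap(0,1)}\diff r/\omega(r)<\infty$.

If $r$ were not identically zero on $I$, it would take all values in some interval $(0,r_0)$. The area
formula would then give
\[
\infty=\int_{(0,r_0)\setminus V}\frac{\diff r}{\omega(r)}\leq c\int_I|x'(t)|\,\diff t<\infty .
\]
Hence $x=y$ on $I$.
\end{proof}

Let $x(\cdot)$ be any solution on $[0,T]$. By Lemma~\ref{lem_side}~(i), the set of times at which it
lies in an open leaf is relatively open. On each component of this set it stays in a single leaf, and
its motion there is given by Lemma~\ref{lem_clock}~(i). On every component that contains neither $0$
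nor $T$, it runs through a whole leaf, from the starting point to the end point. All leaves have
diameter at least $\delta_0$, so by uniform continuity there are only finitely many components.

On the finitely many remaining intervals, $\phi(x(t))\neq0$ is possible only at starting points. By
Lemma~\ref{lem_side}~(ii) this cannot happen at an interior time at which the equation holds. So
$x(\cdot)$ is constant on each of these intervals.

Thus the solution consists of finitely many passages along leaves and of rests at zeros of $\phi$. No
passage can follow another, because no end point lies in any $P_k^\circ$. No passage can begin at a
zero of $\phi$, because $\phi$ vanishes at a starting point exactly when leaving that point would take
infinite time. Hence $x(\cdot)$ is the solution described above, and \eqref{eq_ode} is well-posed on
$\R^d$. Solutions that start in $\Omega$ stay in $\Omega$.

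\subsubsection*{Identification of the law}

Apply Lemma~\ref{lem_clock}~(ii) on each leaf of $P_k$ and integrate over the labels. By \textbf{(p3)},
\[
R(\alpha|_{P_k^\circ})=p\,\diff x|_{P_k^\circ}+m_k=\pi|_{P_k^\circ}+m_k .
\]
On $\Sigma:=\R^d\setminus\bigcup_kP_k^\circ$ all solutions are constant. All $m_k$ are carried by
$\Sigma$, and restricting \eqref{eq_exhaust} to $\Sigma$ gives $\alpha|_\Sigma+\sum_km_k=\pi|_\Sigma$.
Therefore
\[
R\alpha=\alpha|_\Sigma+\sum_k\big(\pi|_{P_k^\circ}+m_k\big)=\pi .
\]
This completes the proof of Theorem~\ref{thm_ode}.\qed

\section{Outlook}\label{sec_out}

\paragraph*{Targets outside (a2)}
Theorem~\ref{thm_line} covers all distributions on the line. For $d\geq2$ we have not classified the
targets that fail \textbf{(a2)}, for example purely singular ones. The construction uses $p>0$ on an
open set to make room for the connecting arcs.

\paragraph*{Other noises}
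Theorem~\ref{thm_main} and Proposition~\ref{prop_noise} leave two classes of noises undecided. One
consists of the compound Poisson processes whose jump law has a singular part but charges no set of
length zero. The other consists of the processes of bounded variation with infinitely many small jumps,
such as stable processes of index below $1$. For the latter, uniqueness is no longer a property of
\eqref{eq_ode} alone.

\paragraph*{Implementation}
For $d\geq2$ we have proved the existence of a drift, and we make no claim about computing it. It would
be useful to have explicit well-posed drifts for structured targets, such as spike-and-slab posteriors.
The variance bound in the proof of Lemma~\ref{lem_erg} depends only on $\pi$ and $\mu$, so it would
apply to any such drift.

\end{document}
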